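# Optimum Convex K-gons, Convex K-Point Sets, and the Size of Their Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ points in the plane, Queyranne and Wolsey derived extended formulations of size $O(m^3K)$ for optimum convex polygons that have $K$ vertices, and for those that contain $K$ of the points. We ask whether the factor $K$ is necessary, for arbitrary edge revenues and $3\le K\le m/2$. For $K$-point sets it is: the worst-case size is $\Theta(m^3K)$. For $K$-gons it is necessary when $K\le m^{1/3}$, but size $O(m^{23/6}\log^4 m)$ suffices for every $K$. If the formulation may be drawn at random, omitting each $K$-gon with probability at most $1/2$, then the worst-case size is $\Theta(m^3\min\{K,\sqrt{m/K}\})$. This bound rises to $m^{10/3}$ and then falls back to $m^3$. Within the same time bound, an optimum $K$-gon can be found with probability at least $1/2$.

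**Keywords:** convex polygons, cardinality constraints, extended formulation, dynamic programming, lower bounds

**AMS 2020 Mathematics Subject Classification:** 90C27, 90C39, 90C57, 68U05

## 1 Introduction

We compare two cardinality constraints on a convex polygon whose vertices come from a set $X$ of $m$ points in the plane. Each ordered pair $(p,q)$ of points has a revenue $c(p,q)$, and we maximize the total revenue of the counterclockwise boundary. Area, perimeter and the total weight of the enclosed points are objectives of this form.

(i) *Convex $K$-gons*: The polygon must have exactly $K$ vertices. Let $G_K(X)$ be the convex hull of the edge incidence vectors $y\in\{0,1\}^{X\times X}$ of these polygons.

(ii) *Convex $K$-point sets*: The polygon, which may here degenerate to a segment, must contain exactly $K$ points of $X$. Let $S_K(X)$ be the corresponding polytope.

Eppstein et al. [6] solve both problems in $O(m^3K)$ time. Queyranne and Wolsey [12, Corollary 5] use turn-restricted paths with nested compatibility to obtain extended formulations of the same size. The bound is the product of $m$ choices of a base point, $O(m^2)$ arcs in a network, and $K$ values of a counter. We ask whether this product is necessary, and find that the two problems have different answers.

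The *size* of an extended formulation is its number of inequalities. Besides exact formulations of a polytope $P$, we consider *randomized formulations*. These describe a random polytope $Q\subseteq P$, drawn without knowledge of the objective, which contains each vertex of $P$ with probability at least $1/2$. Their size is the expected number of inequalities. Let

$$T(m,K)=m^3\min\{K,\sqrt{m/K}\}.$$

For large $m$ and $3\le K\le m/2$, we obtain the following bounds on the smallest size, in the worst case over $X$.

| | Exact | Randomized |
|---|---|---|
| $K$-point sets | $\Theta(m^3K)$ | $\Theta(m^3K)$ |
| $K$-gons, $K\le m^{1/3}$ | $\Theta(m^3K)$ | $\Theta(m^3K)$ |
| $K$-gons, $K>m^{1/3}$ | $\Omega(m^{7/2}/\sqrt K)$ and $O(m^{23/6}\log^4m)$ | $\Theta(m^{7/2}/\sqrt K)$ |

We also obtain a Monte Carlo algorithm for $K$-gons with running time $O(T(m,K))$. This is $O(m^{10/3})$ for every $K$, whereas the bound in [6] reaches $m^4$. The general objective in [12] lets revenues depend on the base point. Our lower bounds apply to that model too, but our upper bounds need revenues that depend only on the edge.

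The closest earlier work is by Chi [2], who finds a largest subset in convex position in subcubic time. Chi starts each search at a point together with a supporting line, and adapts an argument of Dey [4] to show that long convex chains need few such starts. This is Lemma 2 below, and our randomized upper bound is a short step from it. Chi also finds maximum-area *empty* $K$-gons in general position in $O(Km^2\log^4m)$ time, and proves a cubic lower bound for acyclic digraphs whose paths list all convex polygons. For points in convex position, repeated squaring gives $O(m^3\log K)$ time (see [8]). To our knowledge, the subquartic exact formulation and the lower bounds beyond $m^3$ are new.

In Section 2 we describe a network in which any vertex of a polygon may serve as its base. In Section 3 we derive the two smaller formulations for $K$-gons. In Section 4 we prove the lower bounds, by constructing faces that project onto a clique polytope. We end with the questions that remain open.

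## 2 Convex Polygons as Paths in a Network

In this section we set up a variant of the reduced network of [12, Section 3.1]. We allow aligned points, and choose coordinates so that all abscissae are distinct. A polygon turns strictly left at each of its vertices. We assume throughout that $m$ is large, and write $[n]=\{1,\dots,n\}$.

For $q\in X$, the directions of all edges $(p,q)$ and $(q,p)$ divide the circle of directions into open intervals $I$. We call each pair $(q,I)$ a *pivot*. There are fewer than $2m^2$ pivots. A polygon or polygonal line *uses* $(q,I)$ if it turns left at $q$ through an angle that contains $I$.

We now regard directions as real numbers, so that each pivot $u$ has copies $u+2\pi j$ for $j\in\mathbb Z$. These copies are the nodes of an acyclic network $N$ with two types of arcs:

- a *slack arc* from $(q,I)$ to $(q,I')$, where $I'$ is the interval following $I$;
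- for each edge $(p,q)$ and each value $\theta$ of its direction, an *edge arc* from the pivot at $p$ whose interval ends at $\theta$ to the pivot at $q$ whose interval begins at $\theta$.

We only need a bounded range of directions, and hence $O(m^2)$ nodes and arcs.

**Lemma 1.** *For $K\ge3$, the paths in $N$ from $u$ to $u+2\pi$ with exactly $K$ edge arcs correspond to the convex $K$-gons that use $u$.*

*Proof.* The boundary of such a $K$-gon gives such a path. Conversely, the edge vectors of such a path sum to zero, and their directions increase strictly within a range shorter than $2\pi$. They do not all lie in a closed half-plane, since they would then be collinear and have at most two directions. So every turn is by less than $\pi$, the total turn is $2\pi$, and the edges bound a convex $K$-gon. □

Let $F(u,v,h)$ be the maximum revenue of a path from $u$ to $v$ with $h$ edge arcs. Starting from $F(u,u,0)=0$, we have

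$$F(u,v,h)=\max\begin{cases}F(u,v',h)&\text{for the slack arc }(v',v),\\ F(u,v',h-1)+c(p,q)&\text{for each arc }(v',v)\text{ of an edge }(p,q).\end{cases}\tag{1}$$

For one *base* $u$ and all $h\le K$, this takes $O(m^2K)$ operations. Every polygon uses one of the $m$ pivots that contain a fixed generic direction, which gives the known $O(m^3K)$ bound.

We pass from recursions to formulations in the standard way [10]. Suppose that the value of each state is a maximum over *options*, each being a linear function of $c$ plus the values of at most two earlier states. Infeasible states are deleted. The final value is then the minimum of a linear program requiring each state to be at least each of its options. The dual has one nonnegative variable per option, and its other constraints are equations. Thus a recursion with $r$ options gives a formulation of size $r$ for the polytope $Q$ such that the final value is $\max_{y\in Q}cy$ for all $c$.

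## 3 Smaller Formulations for Convex K-gons

An *$h$-chain* is a polygonal line $p_0,\dots,p_{h+1}$ in $X$ with monotone abscissae that turns strictly left at $p_1,\dots,p_h$. Any $3h+2$ consecutive vertices of a convex polygon include the $h$ turning points of an $h$-chain. Indeed, removing the leftmost and rightmost vertices of the polygon leaves at most three runs.

**Lemma 2** (Dey [4], Chi [2]). *There is a constant $C_0\ge1$ such that, with*

$$\tau(m,h)=C_0\left((m/h)^{3/2}+m^2/h^3\right),$$

*every list of $h$-chains that uses no pivot more than $\mu$ times has at most $\mu\,\tau(m,h)$ members. Repetitions are allowed.*

The Appendix gives a proof of the lemma in this form.

### 3.1 A randomized formulation

We first turn Lemma 2 into a distribution on bases, by iterative reweighting (e.g., [3]).

**Lemma 3.** *Let $1\le h\le m$ and $\tau=\tau(m,h)$. In $O(\tau m^2\log m)$ time one can compute a probability distribution on the pivots such that the pivots used by any $2h$-chain have total probability at least $1/(4\tau)$.*

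*Proof.* Start with weight 1 on each pivot. In each round, let $W$ be the total weight and put $\lambda=W/(4\tau h)$. Find a chain $\Gamma$ maximizing $\lambda t(\Gamma)-w(\Gamma)$, where $t(\Gamma)$ is its number of turns and $w(\Gamma)$ is the weight of the pivots it uses. This is a longest path problem in $N$, solved once for rightward and once for leftward directions, and takes $O(m^2)$ time.

If no chain has value at least $\lambda h$, then every $2h$-chain has weight greater than $\lambda h=W/(4\tau)$. We normalize the weights and stop.

Otherwise $t=t(\Gamma)\ge h$ and $w(\Gamma)\le\lambda t$. The chain has $\lfloor t/h\rfloor\ge t/(2h)$ disjoint groups of $h$ consecutive turns. It therefore contains an $h$-chain of weight at most $2\lambda h=W/(2\tau)$. Double the weights of the pivots used by this $h$-chain.

After $k$ rounds, $W\le2m^2e^{k/(2\tau)}$. By Lemma 2, some pivot then has weight at least $2^{k/\tau}$. Since $\ln2>1/2$, we get $k=O(\tau\log m)$. □

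For $K\le m^{1/3}$ we keep the $m$ bases of Section 2. For $K>m^{1/3}$, apply Lemma 3 with $h=\lfloor(K-2)/6\rfloor$, so that $\tau=O((m/K)^{3/2})$ and every convex $K$-gon contains a $2h$-chain. Draw $\lceil4\tau\rceil$ pivots $u$ independently, and maximize $F(u,u+2\pi,K)$ over them.

A given $K$-gon uses a sampled pivot with probability at least $1-1/e$. The recursion has $O(\tau m^2K)=O(m^{7/2}/\sqrt K)$ options. Since $\log m=O(K)$, this also bounds the time spent in Lemma 3. We obtain:

**Theorem 4.** *For every set $X$ of $m$ points and $3\le K\le m$, the polytope $G_K(X)$ has a randomized formulation of size $O(T(m,K))$. For any edge revenues, an optimum convex $K$-gon, if one exists, is found with probability at least $1/2$ in $O(T(m,K))$ arithmetic operations and comparisons.*

### 3.2 An exact formulation

A small sample need not meet all of the possibly exponentially many $K$-gons. For an exact formulation we instead cut each polygon into pieces with almost equal numbers of edges, and join the pieces by repeated squaring. We are free to shift all the cuts together along the boundary. This lets us place every cut in a narrow vertical strip, where few pivots suffice.

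Let $s=\lceil m^{1/6}\rceil$, $L=s^4$ and $b=6s+2$. If $K<2L$, the formulation of Section 2 has size $O(m^{11/3})$. So assume that $R=\lfloor K/L\rfloor\ge2$.

*Choosing the pivots.* Rank the points $0,\dots,m-1$ by abscissa. A *strip* consists of the points with ranks in $[18s^3j,\,18s^3(j+2))$, for an integer $j\ge0$. Apply Lemma 3 to a strip $X'$, with $h=s$. Here $\tau(|X'|,s)=O(s^3)$, and there are at most $m^{2s+2}$ chains with $2s$ turns. By the union bound, some sample of $O(s^4\log m)$ pivots of $X'$ meets all these chains.

Replace each sampled pivot by a pivot of $X$ at the same point whose interval it contains. Taking the union over the $O(m/s^3)$ strips gives a set $H$ of pivots with

$$|H|=O(ms\log m),$$

such that every $2s$-chain lying in a strip uses a pivot in $H$.

**Lemma 5.** *The vertices of any convex $K$-gon can be numbered cyclically from 0 so that, for each $t=0,\dots,R-1$, it uses a pivot $u_t\in H$ at a vertex with number in $[tL,\,tL+b)$.*

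*Proof.* The *span* of an edge is the absolute difference of the ranks of its ends. The spans of the polygon sum to at most $2m$. Each of the $R$ windows $[tL,tL+b)$ is incident with $b+1$ edges. Averaged over the $K$ cyclic numberings, the total span of these edges is at most

$$R(b+1)\,\frac{2m}{K}\le\frac{2m(b+1)}{L}\le18s^3.$$

Choose a numbering for which the total is at most this average. Each window, together with its two neighbouring vertices, then lies in a strip. The window includes the turning points of a $2s$-chain, and this chain uses a pivot in $H$. □

*Joining the pieces.* For $t<t'$, the number of edges from $u_t$ to $u_{t'}$ differs from $(t'-t)L$ by less than $b$. Thus the deviations do not accumulate. The closing piece from $u_{R-1}$ to $u_0+2\pi$ has at most $3L$ edges.

Let $u,v,z$ range over the copies in $N$ of the pivots in $H$. Compute $F(u,v,h)$ for all $h\le3L$ by (1). Define states $D_t(u,v,h)$, only for $|h-tL|<b$, by

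$$D_1(u,v,h)=F(u,v,h),\tag{2}$$

$$D_t(u,v,h)=\max_{z,h'}\left\{D_{\lfloor t/2\rfloor}(u,z,h')+D_{\lceil t/2\rceil}(z,v,h-h')\right\},\tag{3}$$

and return

$$\max_{u,v,h}\left\{D_{R-1}(u,v,h)+F(v,u+2\pi,K-h)\right\}.\tag{4}$$

Every finite term in (4) is the revenue of a path from $u$ to $u+2\pi$ with $K$ edge arcs, and hence of a convex $K$-gon by Lemma 1. Every convex $K$-gon is represented, by Lemma 5. So (4) is the optimum for all $c$.

Recursion (1) contributes $O(|H|m^2L)=O(m^3s^5\log m)$ options. Only $O(\log m)$ values of $t$ arise from $R-1$ in (3), and each contributes $O(|H|^3b^2)=O(m^3s^5\log^3m)$ options. This proves:

**Theorem 6.** *For every set $X$ of $m$ points and every $K\ge3$, the polytope $G_K(X)$ has an exact extended formulation of size $O(m^{23/6}\log^4m)$.*

## 4 Lower Bounds

In both constructions below, a polygon encodes three indices in $[n]$ and a fourth in $[g]$. The cardinality constraint forces the fourth index to take the same value in three distant parts of the boundary. Each of the six pairs of indices can then be read from a single edge.

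### 4.1 A clique polytope

Let $\Omega=[n]^3\times[g]$. For $v\in\Omega$, let $\chi(v)$ be the 0/1 vector whose coordinate $(i,j,\alpha,\beta)$, for $1\le i<j\le4$, equals 1 if and only if $v_i=\alpha$ and $v_j=\beta$. We apply the covering argument of Yannakakis [14] (see also [7]) to randomly chosen clique inequalities of Padberg [11].

**Lemma 7.** *Let $Q\subseteq\operatorname{conv}\chi(\Omega)$ have an extended formulation of size $r$, and let $V=\{v\in\Omega:\chi(v)\in Q\}$. Then $r+1\ge|V|/336$.*

*Proof.* Assume $V\ne\emptyset$, and fix a lift of $\chi(v)$ for each $v\in V$. For $j\in[r]$, let $V_j$ be the set of those $v$ whose lift satisfies inequality $j$ strictly. Let $V_0=V$.

For $i=1,\dots,4$, choose independently a uniformly random subset $A_i$ of the range of $v_i$. Let $a(v)=|\{i:v_i\in A_i\}|$. The function

$$1-a(v)+\binom{a(v)}2=\tfrac12(a(v)-1)(a(v)-2)$$

is nonnegative and affine in $\chi(v)$. By Farkas' Lemma, on the lifted polyhedron it is a nonnegative combination of the constant 1 and the $r$ slacks. Call $V_j$ *clean* if it contains no $v$ with $a(v)=1$. Every $V_j$ with a positive multiplier is clean. Hence each $v\in V$ with $a(v)=0$ lies in a clean set.

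Fix $j$, and define

$$U_i=\{v_i: v\in V_j\text{ and }v_l\notin A_l\text{ for all }l\ne i\}.$$

At most $\prod_i|U_i|\le\frac14\sum_i|U_i|^4$ elements of $V_j$ have $a(v)=0$. If $V_j$ is clean, then $U_i\cap A_i=\emptyset$. Since $U_i$ does not depend on $A_i$, the latter event has conditional probability $2^{-|U_i|}$. So the expected number of $v\in V_j$ with $a(v)=0$, counted only when $V_j$ is clean, is at most $\max_{u\in\mathbb N}u^42^{-u}<21$.

The expected number of $v\in V$ with $a(v)=0$ is $|V|/16$. Therefore $|V|/16\le21(r+1)$. □

An *$(n,g)$-face* of a polytope $P$ is a face whose vertices are mapped bijectively onto $\chi(\Omega)$ by a linear map. Intersecting $Q\subseteq P$ with a face of $P$ only adds equations. By Lemma 7, if $P$ has an $(n,g)$-face, then every exact or randomized formulation of $P$ has size at least

$$n^3g/672-1.\tag{5}$$

Each construction begins with a list of *permitted* edges and the face on which all other variables vanish. It produces integers $h_1,h_2,h_3\in[g]$, each determined by one edge of the polygon. Any function of a single $h_i$ is therefore linear in $y$. With $\bar h=g+1-h_3$, the cardinality constraint will give

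$$h_1+h_2=2\bar h.\tag{6}$$

Then $h_1^2+h_2^2-2\bar h^2=(h_1-h_2)^2/2\ge0$ is a valid *linear* inequality. It defines the face on which

$$h_1=h_2=\bar h.\tag{7}$$

This use of strict convexity goes back to Behrend [1].

### 4.2 Convex K-point sets

Let $10\le K\le m/2$, $n=\lfloor m/15\rfloor$ and $g=\lfloor K/10\rfloor$. Take three alternate sides of a regular hexagon, oriented counterclockwise, and assign them the multipliers $d=1,1,2$. On each such side $uu'$, with midpoint $o$, place points as follows.

- Draw $n$ lines through $o$, with increasing directions very close to that of $uu'$. Let line $i$ meet the tangents to the circumcircle at $u$ and $u'$ in $x_i$ and $x'_i$.
- Place $z_1,\dots,z_{dg}$ on the outward normal at $o$, at distances $\varepsilon,2\varepsilon,\dots,dg\varepsilon$.

Add $K-8-2g$ points near the centre of the hexagon. This uses at most $6n+K+2g\le m$ points, and we put the others far away. Permit the edges $(x_i,z_{dh})$ and $(z_{dh},x'_j)$ for $h\in[g]$. Also permit all edges from the points $x'_j$ of one side to the points $x_i$ of the next.

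The permitted edges nearly follow the sides of the hexagon. A convex polygon made of them therefore goes around once and has nine vertices. For small $\varepsilon$, the path $x_i,z_{dh},x'_j$ turns left if and only if $j\ge i$. Thus $j-i\ge0$ is a valid linear inequality on each side, and we pass to the face where all three are tight.

Any choice of $i=j$ and $h$ on each side gives a convex polygon. It meets each of the six tangents only at its own vertex. It contains $o$ and has $z_{dh}$ as a vertex, so among the points $z$ it contains exactly $z_1,\dots,z_{dh}$. Altogether it contains

$$6+h_1+h_2+2h_3+(K-8-2g)$$

points of $X$. This equals $K$ exactly when (6) holds.

On the face (7), a polygon is specified by its three line indices and one common value in $[g]$. The edges between sides give the three pairs of line indices. The edges $(x_i,z_{dh})$ give the other three pairs. So this is an $(n,g)$-face.

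For $3\le K\le9$, take an equilateral triangle. Put $n$ points near each vertex, on the tangent to the circumcircle, and $K-3$ points near the centre. Permitting all edges from each group to the next gives an $(n,1)$-face. With (5) and the upper bound of [12], we obtain:

**Theorem 8.** *For $3\le K\le m/2$, the smallest size of a formulation of $S_K(X)$, in the worst case over sets $X$ of $m$ points, is $\Theta(m^3K)$. This holds for both exact and randomized formulations.*

### 4.3 Convex K-gons

Now the values $h_i$ must be recorded by numbers of edges. We need about $m$ convex paths with about $g$ edges each, so the paths must share points. We keep them apart by their slopes. Long paths are formed by concatenating small blocks, an idea used by Eppstein [5] to show that Dey's bound is tight.

*Blocks.* Let $k\ge g^3$ be a multiple of $g$, and let $1\le\ell\le4g$. A *block* of length $\ell$ has $k$ *tracks*, indexed by integer pairs $(\sigma,\beta)$ with $0\le\sigma<g$ and $0\le\beta<k/g$. In column $i=0,\dots,\ell$, track $(\sigma,\beta)$ has the point

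$$(i,\ i^2+10\sigma i+\beta),$$

raised by $\sigma/g$ if $i=0$ or $i=\ell$. Different tracks then have different first points and different last points. Each interior column has at most $10g\ell+k/g$ points, so the block has at most

$$4g(40g^2+k/g)+2k\le166k$$

points.

A permitted edge will join points of one track in columns $i<j\le i+4$. Its slope differs from $i+j+10\sigma$ by less than 1, so the edge determines its track. At an interior point in column $i$:

- an entering edge with parameter $\sigma$ has slope in $(2i+10\sigma-5,\ 2i+10\sigma-1]$;
- a leaving edge with parameter $\sigma'$ has slope in $[2i+10\sigma'+1,\ 2i+10\sigma'+5)$.

The turn is therefore to the left if and only if $\sigma'\ge\sigma$. If $\sigma'=\sigma$, both edges lie on the same track. Hence, for a convex polygon, the value of $\sigma$ on its last edge in the block minus the value on its first edge is nonnegative. We take this difference to be zero if the block is not visited. It is a linear function of $y$, and *it vanishes exactly when the polygon does not change track within the block*.

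We use two kinds of blocks. In a *plain block*, the permitted edges join consecutive columns. A *counter* with multiplier $d\in\{1,2\}$ has length $4g$, and its permitted edges join:

- consecutive columns of the list $0,4,\dots,4g-4$;
- consecutive columns of the increasing list formed by $4j+1,\dots,4j+d+1$ for $0\le j<g$, followed by $4g$;
- column $4j$ to column $4j+1$, for $0\le j<g$. We call these edges *switches*.

A path through a counter takes exactly one switch. If it switches at $j=g-h$, where $h\in[g]$, then its number of edges is

$$(g-h)+(d+1)h+1=g+1+dh.\tag{8}$$

*Assembling the blocks.* Assume $K\ge7g+8$, and write

$$K=5g+8+2gJ+\rho,\qquad J\ge1,\quad0\le\rho<2g.$$

Put $n=kJ$. Take plain blocks $B_1,\dots,B_{2J-1}$ with $k$ tracks each. They have length $2g-1$, except that $B_J$ has length $2g-1+\rho$. Take counters $C_1,C_2,C_3$ with $n$ tracks each and multipliers $1,1,2$. Label the tracks of each plain block by $t\in[k]$, and those of $C_1$ by pairs $(t,j)\in[k]\times[J]$.

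Permit the following *links*, each from the last point of a track to the first point of another:

- from track $t$ of $B_i$ to track $t$ of $B_{i+1}$;
- from track $t$ of $B_{J+j-1}$ to track $(t,j)$ of $C_1$;
- from every track of $C_1$ to every track of $C_2$, and likewise from $C_2$ to $C_3$;
- from every track of $C_3$ to every track of $B_1,\dots,B_J$.

The plain blocks carry $t$ on their tracks, while $j$ will be carried by the number of edges. The latter device is used by Kociumaka and Polak [9] for hop-bounded paths.

Place $B_1,\dots,B_{2J-1},C_1,C_2,C_3$ counterclockwise on alternate sides of a regular $(4J+4)$-gon. For a side $uu'$ with inward normal $\nu$, use the orientation-preserving map

$$(i,z)\mapsto u+(i/\ell)(u'-u)+\varepsilon z\nu.$$

As $\varepsilon\to0$, each round of a cycle of permitted edges tends to a convex polygon inscribed in the regular one. So, for small $\varepsilon$, a cycle turns left at both ends of every block it visits, and its total turn is $2\pi$ times its number of rounds. It is convex if and only if it makes one round and turns left inside the blocks.

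*The face.* Pass to the face on which no polygon changes track within a block. Suppose that a polygon enters the plain blocks at $B_j$ and leaves them at $B_{J+j'-1}$. It visits $J+j'-j$ of them, always including $B_J$. Each contributes $2g$ edges, counting its outgoing link, and $B_J$ contributes $\rho$ more. Adding (8) for the three counters and their three outgoing links, the number of edges is

$$K+2g(j'-j)+(h_1+h_2-2\bar h).$$

Since $|h_1+h_2-2\bar h|\le2g-2$, this equals $K$ if and only if $j'=j$ and (6) holds.

On the face (7), the polygons thus correspond to arbitrary tracks $v_1=(t,j)$, $v_2$, $v_3$ of the three counters, and a common value $v_4\in[g]$. The links leaving the counters determine $(v_1,v_2)$, $(v_2,v_3)$ and $(v_3,v_1)$. The switches determine $(v_1,v_4)$, $(v_2,v_4)$ and $(v_3,v_4)$. So this is an $(n,g)$-face. It uses at most $166(3n+2Jk)=830n$ points, and further points may be added arbitrarily.

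*Choosing the parameters.* There are three cases.

- If $15\le K\le m/1000$, let $g=\max\{1,\lfloor\min\{K,\sqrt{m/K}\}/40\rfloor\}$. Then $K\ge7g+8$ and $1000g^3J\le500g^2K\le m$. Let $k$ be the largest multiple of $g$ with $1000kJ\le m$. Then $k\ge g^3$ and $m/2000\le n\le m/1000$.
- If $m/1000<K\le m/2$, let $g=k=1$, $J=n=\lfloor m/4000\rfloor$ and $\rho=K-13-2J\ge0$. The upper bound on $\rho$ was needed only to count the points of $B_J$. That block now has a single track, so at most $830n+K\le m$ points are used.
- If $3\le K\le14$, put $n=\lfloor m/14\rfloor$ numbered points near each vertex of a regular $K$-gon. Permit all edges along three consecutive sides, and only edges between equally numbered points along the other sides. This gives an $(n,1)$-face.

In every case $n^3g=\Omega(T(m,K))$. Combining (5) with Theorem 4 and the formulation of Section 2, we obtain our main result on $K$-gons:

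**Theorem 9.** *For $3\le K\le m/2$, the smallest size of a randomized formulation of $G_K(X)$, in the worst case over sets $X$ of $m$ points, is*

$$\Theta\left(m^3\min\{K,\sqrt{m/K}\}\right).$$

*The lower bound also holds for exact formulations. In particular, their worst-case size is $\Theta(m^3K)$ for $3\le K\le m^{1/3}$.*

**Remark.** The turns and containments that define these faces are strict. After a small perturbation, Theorems 8 and 9 therefore also hold for points in general position.

**Remark.** Consider a random recursion of the kind described in Section 2, constructed from $X$ and $K$ alone. Suppose that it never exceeds the optimum, and that for each $c$ it attains the optimum with probability at least $1/2$. Taking objectives with a unique optimum shows that it yields a randomized formulation. Hence the recursion of Section 3.1 for $K$-gons, and that of [6, 12] for $K$-point sets, have optimal worst-case size in this class, up to constant factors.

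## 5 Concluding Remarks

The two cardinality constraints treated together in [12] have different costs. Counting enclosed points requires the full factor $K$. Counting vertices requires it up to $K=m^{1/3}$. Beyond that value, long convex chains must share supporting lines so often that a randomized formulation saves more in bases than it spends on the counter.

We have not determined the smallest *exact* formulation for $K$-gons when $K>m^{1/3}$. Its maximum over $K$ lies between $\Omega(m^{10/3})$ and $O(m^{23/6}\log^4m)$. By Theorem 4, a better lower bound would need an argument that fails for randomized formulations.

Our lower bounds concern arbitrary edge revenues, and linear formulations or the recursions above. They leave room for other kinds of algorithms, and for smaller formulations adapted to a particular objective such as area or enclosed weight.

## Appendix

*Proof of Lemma 2.* We may assume $h\le m$. After discarding at most half of the list and possibly rotating by $\pi$, we have $k$ chains directed from left to right. We regard them as graphs of convex functions.

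At a turning point $q$ of a chain, the supporting slopes form a closed interval. A given slope belongs to at most $2\mu$ of the intervals at $q$, since each of them contains a pivot interval containing or adjacent to that direction. This property survives a small perturbation of $X$, so we may assume that no three points are aligned. Every edge of a chain has a turning point as an end, so each segment occurs in at most $4\mu$ chains.

We bound the number of pairs of edges that cross in their relative interiors. At most $k^2$ such crossings are the first or last common point of their two chains. Consider any other crossing, of chains $f_1$ and $f_2$ at abscissa $x$. Let $a<x<b$ be the abscissae of the nearest other common points. We may assume that $f_1<f_2$ on $(a,x)$ and $f_2<f_1$ on $(x,b)$. Let $s\le s'$ be the slopes of the common chords over $[a,x]$ and $[x,b]$, and put

$$\psi(t)=\min_\xi\,(f_1(\xi)-t\xi)-\min_\xi\,(f_2(\xi)-t\xi).$$

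For $t=s$, both minima are attained in $(a,x)$ by convexity, so $\psi(s)<0$. Similarly $\psi(s')>0$. Hence the chains have a common supporting line with slope $t\in(s,s')$.

The function $f_1(\xi)-t\xi$ is smaller at $x$ than at $a$ and $b$. So this line touches $f_1$ at a turning point $q$ with abscissa in $(a,b)\setminus\{x\}$. The point $q$ lies strictly below $f_2$, and at most two supporting lines of $f_2$ pass through it.

Charge the crossing to $q$, $f_2$, the line, and $f_1$. These can be chosen in at most $m\cdot k\cdot2\cdot2\mu$ ways. Different crossings of the same two chains have disjoint intervals $(s,s')$, and so receive different charges. The number of crossings is therefore at most $4\mu mk+k^2$.

Székely [13] proved that a multigraph with $m$ vertices, edge multiplicities at most $M$, and $e\ge5Mm$ edges has at least $\gamma e^3/(Mm^2)$ crossings in every drawing, for an absolute constant $\gamma>0$. Apply this with $M=4\mu$ and $e=k(h+1)$, drawing parallel edges close together without crossings between them. Either $kh<20\mu m$, or

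$$\gamma(kh)^3\le4\mu m^2(4\mu mk+k^2).$$

In both cases $k=O\big(\mu(m/h)^{3/2}+\mu m^2/h^3\big)$. □
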